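# On the exponential cost of sabotage games in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sabotage game with limited observation, a traveler must reach a final vertex of an $n$-vertex network while a mobile saboteur tries to catch her and secretly deletes up to $m$ vertices. Raju, Bakirtzis, and Topcu solved these games in time $O(4^n n^{2m})$ and proved them EXPTIME-complete, using a separate set of directed edges for each player. We give a faster algorithm, together with lower bounds that hold even when both players move on one undirected graph and the traveler sees the deletions adjacent to her. For budgets $1\le m=o(n)$, time $2^{n+o(n)}$ suffices, and no deterministic random-access machine achieves $O((2-\varepsilon)^n)$. For budgets $m\sim\mu n$ with $0<\mu<1$, time $c(\mu)^{n+o(n)}$ suffices, and winning strategies can require $c(\mu)^{n-o(n)}$ memory states. The explicit base $c(\mu)$ grows from 2 and equals 3 for $\mu\ge1/3$. These results use no complexity hypothesis. For merely deciding the winner at linear budgets, optimality of $c(\mu)$ is conditional: a smaller base would exponentially speed up exhaustive search for every polynomial-time predicate on short instances.

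## I. Introduction

A message that crosses a network under attack must arrive although an adversary decides which nodes fail. Sabotage games [2] model this problem as a contest between a *traveler* and a *saboteur*. In the classical game the saboteur removes edges in full view, and deciding the winner is PSPACE-complete [3].

Raju, Bakirtzis, and Topcu [1] let the saboteur walk through the network, give him a budget of $m$ vertex deletions, and hide each deletion until the traveler's sensors detect it. Their main result is that the traveler's problem is EXPTIME-complete. Their algorithm takes time $O(4^n n^{2m})$ on $n$ vertices. Their hardness proof has budget one and confines each player to a separate set of directed edges.

This leaves two questions. First, does the hardness survive when links are bidirectional and open to both players? Second, what is the true exponential growth rate, and how does it depend on the budget? The reduction in [1] spends a gadget on every pair of a machine transition and a tape position, so it does not determine this rate.

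**Contributions**

We call a game *symmetric* if both players move on the same undirected graph and the traveler observes her closed neighborhood. A *budget of density* $\mu\in[0,1)$ is an integer function $m(n)\ge1$, computable in time polynomial in $n$, with $m(n)/n\to\mu$. Constant budgets have density 0. With $H$ the binary entropy, put

$$c(\mu)=2^{H(\nu)+1-\nu},\qquad \nu=\min\{\mu,1/3\}.$$

We prove the following for reachability objectives and every budget of density $\mu$ (Table I).

1. All games can be solved in time $c(\mu)^{n+o(n)}$, and that many memory states suffice for a winning strategy (Theorem 1).
2. Symmetric games can require $c(\mu)^{n-o(n)}$ memory states (Theorem 2).
3. Symmetric games are EXPTIME-complete, and no deterministic random-access machine decides them in time $O((2-\varepsilon)^n)$ (Theorem 3). Thus 2 is the exact base for deciding games with sublinear budgets.
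4. Deciding symmetric games with a base below $c(\mu)$ would exponentially speed up the evaluation of every quantified polynomial-time predicate on short instances (Theorem 4).

The algorithm is a refinement of the one in [1]. The main work lies in the lower bounds.

**Table I.** Bases of the exponential bounds. Upper bounds hold for all games, and lower bounds hold for symmetric games.

| Density | Time and memory, upper | Memory, lower | Decision time, lower |
|---|---|---|---|
| $\mu=0$ | 2 | 2 | 2 |
| $0<\mu<1/3$ | $c(\mu)$ | $c(\mu)$ | 2, conditionally $c(\mu)$ |
| $1/3\le\mu<1$ | 3 | 3 | 2, conditionally 3 |

### A. A symmetric threat scenario

Suppose that a courier and an adversary share a two-way road network. The courier tracks the adversary but detects a trap only from an adjacent junction. For her, each junction is *dead* (she has seen a trap there), *suspect* (it may hold an unseen trap), or *clear*. Counting these assignments gives the upper bounds.

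For matching lower bounds, almost every vertex must carry as much information as this count allows. We achieve this with two devices. *Folding* places a control graph of size $Z$ on $O(Z^{3/4})$ vertices. An *audit* lets the courier punish the adversary for wasting even one deletion, so that dead and suspect vertices can represent different symbols.

## II. Sabotage games

We use the model of [1].

**Definition 1.** A *sabotage game* is a tuple $\langle V,E_T,E_B,\iota_T,\iota_B,m,Obs,F\rangle$. Here $V$ is a set of $n$ vertices, $E_T$ and $E_B$ are the directed edges of the traveler and the saboteur, and $\iota_T\ne\iota_B$ are their initial vertices. The budget is $m$, the observation function is $Obs\colon V\to2^V$, and $F\subseteq V\setminus\{\iota_T\}$ is the set of final vertices.

**Definition 2 (Play).** A configuration $(t,b,M)$ lists the two positions and the set of marked (deleted) vertices. Play starts at $(\iota_T,\iota_B,\emptyset)$. A round has three steps.

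1. The traveler moves along $E_T$ to a vertex $t'$. She loses if $t'\in M\cup\{b\}$. Otherwise, she wins if $t'\in F$.
2. The saboteur moves along $E_B$ to a vertex $b'$. He catches her and wins if $b'=t'$.
3. He may add $b$, $b'$, or both to $M$, subject to $|M|\le m$.

A player who cannot move loses. The traveler loses every infinite play.

**Definition 3 (Strategy).** Before each round, the traveler observes $(t,b,M\cap Obs(t))$. A *strategy* maps sequences of observations to moves, and it is *winning* if she wins every play that follows it. It has $r$ *memory states* if it is computed by a deterministic transducer with $r$ states that reads observations and outputs moves.

**Definition 4 (Symmetric game).** A game is *symmetric* if $E_T=E_B$ is the edge relation of a simple undirected graph and $Obs(t)$ consists of $t$ and its neighbors.

**Remark 1.** As in [1], the saboteur may walk over marked vertices. Catching is described informally in [1] and is used in its hardness proof. Definition 2 makes it explicit, and our lower bounds use it too.

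## III. Solving sabotage games

### A. Reachability games and machine models

A perfect-information reachability game can be solved in time linear in the size of its arena, and the winner has a memoryless strategy [4].

A *random-access machine* (RAM) is deterministic and has word-addressed memory, initially zero. Its word length is polynomial in the input length. It has finitely many polynomial-time word operations, each of unit cost. All our time bounds refer to this model. We need the usual hierarchy argument [7] in the following form.

**Proposition 1.** *Some language is decided by a RAM in $O(2^{\ell^2})$ steps on inputs of length $\ell$, but by no RAM in $O(2^{(1-\delta)\ell^2})$ steps for any $\delta>0$.*

*Proof.* Read the input $z$ as a padded description of a RAM, including its word length and operations. Simulate that RAM on $z$, keeping its memory bit by bit in a trie. Stop after $2^{\ell^2}$ steps of the simulator, and accept exactly if the simulated RAM has rejected. Words of $O(\ell^2)$ bits suffice. For each fixed RAM, a simulated step costs $\ell^{O(1)}$ steps. Hence a RAM with the smaller time bound is simulated to completion on its sufficiently padded descriptions, and it errs on them. ∎

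An *alternating Turing machine* (ATM) accepts if its existential player can force acceptance in finitely many steps. Every polynomial-time predicate has a logarithmic-space ATM [5].

We use a standard convention for input access [5], [6]. The machine accesses its input $w$ only through a *final query*. Designated work squares, $\log_2|w|+O(1)$ in number and contributing one bit each, spell an index and a symbol. The branch then halts, and it accepts exactly if $w$ has that symbol at that index, with blanks beyond the end. Any ATM can be put in this form with $O(\log|w|)$ extra space. It stores the input head position, guesses each scanned symbol, and branches universally between querying the guess and continuing.

### B. The traveler's knowledge

Consider a hidden set $M$, initially empty, and two kinds of public event. At $\mathsf{touch}(x)$, the saboteur may secretly add $x$ to $M$ if $|M|<m$. At $\mathsf{scan}(W)$, the traveler learns $M\cap W$. A round of a sabotage game performs $\mathsf{touch}(b)$, $\mathsf{touch}(b')$, and $\mathsf{scan}(Obs(t'))$.

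Following [1], the traveler maintains a set $D$ of *dead* vertices and a disjoint set $S$ of *suspect* vertices, both initially empty. Other vertices are *clear*.

- At $\mathsf{touch}(x)$, she adds $x$ to $S$ unless $x\in D$.
- At $\mathsf{scan}(W)$, she adds the newly revealed marks to $D$ and removes $W$ from $S$.
- Whenever $|D|=m$, she empties $S$.

**Proposition 2.** *The sets $M$ consistent with her observations are exactly the sets $D\cup U$ with $U\subseteq S$ and $|D|+|U|\le m$.*

*Proof.* This holds initially. A touch keeps every consistent set and also allows its extension by $x$ within the budget, which gives the stated family. A scan that newly reveals $P$ keeps exactly the sets with $U\cap W=P$. These are the sets $(D\cup P)\cup U'$ with $U'\subseteq S\setminus W$ that respect the budget. Finally, $|D|=m$ forces $U=\emptyset$. ∎

In the *knowledge game*, the pair $(D,S)$ replaces $M$. At a scan, the saboteur reveals any $P\subseteq S\cap W$ with $|D|+|P|\le m$. The traveler loses on entering a vertex that is not clear.

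By Proposition 2, a vertex can be marked exactly when it is not clear, and each finite play of the knowledge game is realized by an actual play. König's lemma extends this to infinite plays. Conversely, every actual play induces a play of the knowledge game. Therefore the two games have the same winning strategies for the traveler.

The number of pairs $(D,S)$ is at most

$$K(n,m)=\sum_{j\le\min\{m,n\}}\binom nj2^{n-j}\le\min\{3^n,\;2^n(n+1)^m\}.$$

**Theorem 1.** *In time $K(n,m)\,n^{O(1)}$ one can decide whether the traveler wins a sabotage game and, if so, compute a winning strategy with at most $nK(n,m)+1$ memory states. For a budget of density $\mu$, both bounds are at most $c(\mu)^{n+o(n)}$.*

*Proof.* A scan may have exponentially many outcomes, so we split it into at most $n$ consecutive decisions of the saboteur. Each decision makes one observed suspect dead or clear, and $S$ is emptied as soon as $|D|=m$. The possible outcomes are unchanged.

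A position now consists of two vertices, a pair $(D,S)$, and one of $O(n)$ phases. It has $O(n)$ successors. Solving this reachability game gives a table of moves indexed by $(t,b,D,S)$. To use the table, the traveler remembers $D$, $S$, and the saboteur's previous position. One further state serves for the first round.

For the last claim, use $\binom nj2^{n-j}\le2^{n(H(j/n)+1-j/n)}$. The continuous function $H(x)+1-x$ increases up to $x=1/3$ and decreases afterwards. ∎

## IV. Using an undirected network as a memory

We build the hard instances in three stages.

1. We run programs of touches and scans on an undirected graph.
2. We implement a reliable memory with such programs.
3. We simulate an ATM with this memory.

### A. Stage 1 [Running a program on an undirected graph]

**Definition 5 (Program).** A *program* has a budget $m$, a set of *cells* split into *blocks* $X_1,\dots,X_L$ of size $k$, and a finite directed graph with an initial node. Each node has one of five types.

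- At a *traveler's choice* or a *saboteur's choice*, that player selects a successor, and loses if there is none.
- A node $\mathsf{touch}(x)$ or $\mathsf{scan}(X_j)$ performs that event and has one successor.
- A node $\mathsf{test}(x)$ has no successor. The traveler wins there exactly if $x\notin M$.

The current node is public, and the traveler loses infinite plays. The *size* $Z$ is the number of nodes and arcs. The *multiplicity* is the largest number of nodes with the same touch, scan, or test instruction.

Programs have knowledge games as in Section III-B, in which a test wins exactly if its cell is clear. Throughout, the multiplicity is bounded by a constant, on which the $O$-notation may depend.

*Subdividing.* Insert trees of choice nodes so that all in-degrees and out-degrees are at most two. Add a new initial node, a saboteur's choice whose only successor is the old one. The size remains $O(Z)$. Call the resulting nodes *original*.

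Put saboteur's choices, scans, and tests on side $A$. Put traveler's choices and touches on side $B$. Replace every arc by a directed path of 8 or 9 arcs along which the sides alternate. The traveler will move onto side $A$ and the saboteur onto side $B$, so each choice is made by its owner.

The *kind* of an original node is its type. The kind of an inner node consists of its position on its path and the types of the two ends. There are constantly many kinds.

*Folding.* We partition the nodes into classes and write $[u]$ for the class of $u$. For classes, $\gamma\to\gamma'$ means that some arc leads from $\gamma$ to $\gamma'$. We write $\gamma\approx\gamma'$ if a directed path of two arcs joins them, in either direction.

**Proposition 3.** *In polynomial time one can find a partition, with each class containing nodes of one kind, such that the following hold.*

1. *The nodes with a given touch, scan, or test instruction form one class.*
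2. *There are $O(Z^{3/4})$ other classes.*
3. *If $u\to v$ is an arc, $[v]\to\gamma$, and $[u]\approx\gamma$, then exactly one successor of $v$ lies in $\gamma$.*

*Proof.* Let $\Gamma$ be the undirected graph that joins two nodes when a directed path of one or two arcs connects them. It has bounded degree, and distinct original nodes are at distance at least four. For a partition, form the quotient multigraph, keeping every edge of $\Gamma$. Call the partition *safe* if every cycle of length at most three in the quotient is a triangle of $\Gamma$. In particular, a safe quotient has no loops or parallel edges. The partition into singletons is safe.

Let $\mathcal Y$ be a set of classes at pairwise distance at least four in the quotient. Any mergers within $\mathcal Y$ preserve safety. Indeed, undoing them would break a new short cycle into paths of length at most three between distinct members of $\mathcal Y$.

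First make all the mergers required by item 1, taking for $\mathcal Y$ the original nodes. The resulting classes have bounded size.

Next let $\rho=\lceil Z^{1/4}\rceil$. Among the other classes, repeatedly merge two that have the same kind, have fewer than $\rho$ nodes each, and are at distance at least four. All class sizes and quotient degrees remain $O(\rho)$. At the end, $O(Z/\rho)$ of these classes have at least $\rho$ nodes. The smaller classes of any one kind lie within distance three of each other, so there are $O(\rho^3)$ of them. This proves item 2.

The three edges witnessing the assumptions of item 3 form a triangle in the quotient, and hence in $\Gamma$. So the arc from $[v]$ to $\gamma$ starts at $v$. A second successor in $\gamma$ would give parallel edges. ∎

*The graph.* Let $\mathcal A$ be the set of classes on side $A$ other than tests, and let $\mathcal B$ be the set of classes on side $B$. Identify the cell $x$ with the class of $\mathsf{touch}(x)$, adding an empty class to $\mathcal B$ if necessary. Write $\hat x$ for the class of $\mathsf{test}(x)$.

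A class in $\mathcal A$ is *exposed* if its nodes are scans or lie two arcs before a test. A class in $\mathcal B$ is a *guard* if its nodes directly follow a scan or directly precede a test. Classes respect kinds and paths have at least eight arcs, so the following hold for $\alpha\in\mathcal A$ and $\beta\in\mathcal B$.

- **(K1)** If $\alpha\to\beta$, then $\alpha$ is exposed exactly if $\beta$ is a guard.
- **(K2)** If an arc joins $\alpha$ to a cell, in either direction, then $\alpha$ is not exposed.
- **(K3)** No guard is related to a cell by $\approx$. No $\alpha$ has both an arc from a guard and an arc to a cell.

The vertices of the game are the classes in $\mathcal A\cup\mathcal B$, three final vertices $f_0,f_1,f_2$, and, for each $\alpha\in\mathcal A$, two *gates* $\alpha^1,\alpha^2$ and a *shadow* $\alpha^*$. The undirected edges are as follows.

- **(E1)** Join two classes of $\mathcal A$, or two classes of $\mathcal B$, if they are related by $\approx$.
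- **(E2)** Join $\alpha\in\mathcal A$ to a cell $x$ if $\alpha$ scans the block of $x$ or $\alpha\approx\hat x$.
- **(E3)** Join each guard $\beta$ to each cell $x$, unless $\beta\to\hat x$.
- **(E4)** Join $\alpha^i$ to $\alpha$, $\alpha^*$, $f_i$, and every $\beta$ with $\alpha\to\beta$.
- **(E5)** Join the shadows of classes related by $\approx$. Join $\alpha^*$ to each $\beta\in\mathcal B$, unless $\beta\to\alpha$.
- **(E6)** Join $f_0$ to every cell.

The traveler starts on the class of the initial node, and the saboteur on the class of its successor.

Suppose that $u\to v$ is the arc last traversed, the player to move stands on $[u]$, and the other player stands on $[v]$. A move is *faithful* if it goes to $[w]$ for a successor $w$ of $v$, or to $x$ when that successor is $\mathsf{test}(x)$. These moves exist by (E1) and (E2), and each determines $w$ by Proposition 3.

**Proposition 4.** *This symmetric game has at most $(k+4)L+O(Z^{3/4})$ vertices. With budget $m$, the traveler wins it if and only if she wins the program. Against a faithful saboteur, every winning strategy moves faithfully and thereby wins the program.*

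*Proof.* There are $kL$ cells and at most $L$ scan classes, each with three companion vertices. Proposition 3 bounds the rest. We examine the moves that can follow a faithful play.

*An unfaithful traveler loses.* Let her stand on $\alpha=[u]$ and the saboteur on $\beta=[v]$, where $u\to v$. She has three sorts of neighbor.

- If she enters a gate of $\alpha$, he catches her by (E4).
- If she enters a cell $x$, then $\alpha$ is exposed and $\beta$ is a guard. He catches her by (E3) unless $\beta\to\hat x$. In that case $v$ directly precedes a test, so $\alpha$ is not a scan class, and thus $\alpha\approx\hat x$. By Proposition 3 the move is faithful.
- Suppose she enters $\gamma\in\mathcal A$. If $\beta\to\gamma$, the move is faithful by Proposition 3. Otherwise he moves to $\gamma^*$ and from then on copies her moves among the shadows. The shadow of her vertex is adjacent to its gates. If her vertex is exposed, its shadow is also adjacent to all cells, by (K2) and (E5). She is therefore caught as soon as she leaves $\mathcal A$.

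*An unfaithful saboteur loses.* Let him stand on $\beta=[u]$ and the traveler on $\alpha=[v]\in\mathcal A$, where $u\to v$. In one move he cannot reach $\alpha$, by (K2), nor $\alpha^*$, by (E5), nor $f_1$ or $f_2$.

Suppose he moves to a class $\beta'$ with $\alpha\to\beta'$. He cannot have gone from a guard to a cell, by (K3). He cannot have gone from a cell to a guard, by (K1) and (K2). So he used (E1), and the move is faithful by Proposition 3.

After any other move, he is adjacent to neither gate of $\alpha$. She chooses $i$ such that he is not on a gate with index $i$. All marks lie in $\mathcal B$ or under him, so she can enter $\alpha^i$. He can next reach neither $\alpha^i$ nor $f_i$, and she wins at $f_i$.

*Tests are correct.* A faithful move to a marked cell $x$ loses. Suppose $x$ is unmarked. The saboteur stands on a guard $\beta$ with $\beta\to\hat x$. By (E3) and (K3), this guard is not adjacent to $x$, and it is not adjacent to $f_0$ either. She wins at $f_0$.

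*Observations are correct.* In a faithful play, all marks lie in $\mathcal B$. At a scan class the traveler sees exactly the marks in that block. At a class that is not exposed she sees none. At the other exposed classes, her only faithful continuation is the test, so what she sees cannot affect a choice.

The saboteur can mark a cell exactly when he arrives at or leaves one of its touch nodes. By (K2), these two moments are indistinguishable to her. Marks outside the cells only use up budget, so the marks on cells always form a legal behavior in the program. Conversely, he can reproduce every such behavior.

Thus a winning strategy for the program wins the game when combined with the escape above. A winning strategy for the game must be faithful against a faithful saboteur, and so it defines a winning strategy for the program. ∎

### B. Stage 2 [Writing and reading patterns]

In [1], a tape bit is stored by making one of two vertices suspect, and the traveler may challenge the saboteur's claim about it. We keep this idea of claims and challenges. We replace pairs by constant-weight blocks, as in codes for one-sided errors [10], and we add dead cells as a third symbol.

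A *$d$-pattern* of a block is a pair $(P,R)$ of disjoint subsets with $|P|=d$ and $|R|=\lfloor(k-d)/2\rfloor$. The number of $d$-patterns satisfies

$$N(k,d)\ge\frac{2^{kH(d/k)+k-d}}{(k+1)^2}.\tag{1}$$

Block $X_j$ will hold $d_j$-patterns, where $d_j\le k-1$. Put $d^*=\sum_j d_j$ and assume

$$d^*<m\le(k-1)L.\tag{2}$$

We can then fix integers $0\le q_j\le k-1-d_j$ with $\sum_jq_j=m-d^*$. We use the following gadgets.

- $\mathsf{check}(U)$: for each $x\in U$ in turn, the traveler chooses between $\mathsf{test}(x)$ and continuing.
- $\mathsf{kill}(j,U)$: touch every cell of $U\subseteq X_j$, scan $X_j$, and run $\mathsf{check}(U)$.
- $\mathsf{write}(j,P,R)$: run $\mathsf{kill}(j,P)$ and then touch every cell of $R$.
- $\mathsf{read}(j)$: the saboteur announces a $d_j$-pattern $(P,R)$. The traveler either accepts it, and the program branches on it, or enters $\mathsf{dispute}(j,P,R)$.
- $\mathsf{dispute}(j,P,R)$: run $\mathsf{check}(P\cup R)$, scan $X_j$, run $\mathsf{check}(P)$, and enter the audit.
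- $\mathsf{audit}$: for $j=1,\dots,L$, the traveler selects $U_j\subseteq X_j$ of size $q_j$, and $\mathsf{kill}(j,U_j)$ is run. If the audit finishes, she loses.

Disputes and the audit never return, so one copy of each suffices. For fixed $k$, they have total size $O(L)$ and bounded multiplicity. A read then consists of choice nodes only.

A *memory program* is made of choices, writes, and reads. It writes every block once before its first read, and it rewrites only blocks with $d_j=0$. Its *intended game* is the perfect-information game in which each read returns the pattern $(P_j,R_j)$ last written to that block. The sets $P_j$ never change after their first write. We aim to maintain the following property between gadgets.

> **Invariant:** In every written block $X_j$, the dead cells are exactly $P_j$ and the suspect cells are exactly $R_j$.

**Proposition 5.** *Under (2), the traveler wins a memory program if and only if she wins its intended game.*

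*Proof.* We argue in the knowledge game. Call the saboteur *honest* if he announces true patterns, reveals exactly $U\setminus D$ in each $\mathsf{kill}(j,U)$, and reveals nothing at other scans.

Before the audit, an honest saboteur has $|D|\le d^*<m$. Touches therefore create suspects, his revelations are legal, and the invariant holds. Every checked cell in a write or dispute is dead or suspect.

Before step $j$ of the audit, $|D|\le d^*+\sum_{i<j}q_i\le m-q_j$. Hence he can make all of $U_j$ dead. So the traveler loses every test and every dispute against him. If he wins the intended game, he wins the program by playing honestly.

Now suppose that the traveler wins the intended game. She follows her strategy for it, takes every offered test on a clear cell, and disputes exactly the false announcements. Consider a play in which no clear cell is ever checked. Then each $\mathsf{kill}(j,U)$ leaves all of $U$ dead, because its scan leaves no suspect in $X_j$. In particular, all the sets $P_j$ are dead by the first read.

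If no announcement is false, she wins. Otherwise, let $(P,R)\ne(P_j,R_j)$ be the first false one. We claim that, when the audit starts, some dead cell $x$ lies outside $\bigcup_iP_i$.

If there is no such cell before the dispute, every cell of $X_j$ outside $P_j\cup R_j$ is clear. The first check then gives $P\cup R\subseteq P_j\cup R_j$, and the two sets are equal by their sizes. Thus $P\ne P_j$, and there is a cell $x\in P\setminus P_j$. This cell passes the check after the scan, so it is dead. The claim follows.

In the audit she selects each $U_i$ disjoint from $P_i\cup\{x\}$, which is possible because $q_i\le k-1-d_i$. At its end,

$$|D|\ge d^*+1+\sum_iq_i=m+1.$$

This is impossible. So a false announcement always leads to a check on a clear cell, and she wins there. ∎

### C. Stage 3 [Simulating a machine]

Fix $k$ and $d<k$ with $g=\lfloor\log_2N(k,d)\rfloor\ge1$. Fix also an ATM $\mathcal M$ with final queries and one work tape over at most $N(k,0)$ symbols. Consider a sentence

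$$Q_1y_1\cdots Q_sy_s:\quad\mathcal M\text{ accepts }z\#y_1\cdots y_s,\tag{3}$$

where the $y_i$ are bits, the $Q_i$ are quantifiers, and $s=0$ is allowed. Suppose that $\mathcal M$ uses at most $L_2$ squares on these inputs. Take $L_1=\lceil s/g\rceil$ blocks with $d_j=d$ and $L_2$ blocks with $d_j=0$, and put $L=L_1+L_2$.

**Proposition 6.** *Given a budget satisfying (2), one can construct, in time polynomial in $L+|z|$, a program of size $O(L+|z|)$ and bounded multiplicity that the traveler wins exactly if (3) is true.*

*Proof.* The traveler chooses the existential variables and the saboteur the universal ones, in order. After each group of at most $g$ variables, the program writes their values to one of the first $L_1$ blocks. It then writes blanks to the other blocks, which represent the work squares.

For each state and head position, there is one read of the current square. The owner of the state chooses a transition, the new symbol is written, and control passes to the new state and position. Acceptance and rejection are choices without successors.

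All final queries share one decision tree, which reads the designated squares and remembers one bit from each. It has $O(|z|+s)$ nodes. A query about a variable is settled by reading its block. The answer to any other query is built into the program.

In the intended game, the traveler wins exactly if (3) is true, so Proposition 5 applies. Each block occurs in constantly many writes, which bounds the multiplicity. ∎

## V. Lower bounds for symmetric games

Fix a budget $m(n)$ of density $\mu<1$. Take a constant $k$ so large that $\mu(k+5)<k-1$, and put $d=\lfloor k\min\{\mu,1/3\}\rfloor$. By (1), as $k\to\infty$,

$$N(k,d)\ge c(\mu)^{k-o(k)},\qquad N(k,0)\ge2^{k-o(k)}.\tag{4}$$

**Remark 2.** Let $L=\lfloor n/(k+5)\rfloor$ and let every $d_j$ be $0$ or $d$. Then (2) holds with $m=m(n)$ for all large $n$. The right inequality follows from the choice of $k$. For the left one, $d^*=0$ if $\mu=0$, and $d^*\le\frac{k}{k+5}\mu n<m(n)$ otherwise.

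If a program with these blocks has bounded multiplicity and size $O(L^{5/4})$, Proposition 4 gives at most $(k+4)L+o(L)\le n$ vertices. Adding isolated vertices yields a symmetric game with exactly $n$ vertices and budget $m(n)$.

### A. The memory of a winning strategy

**Theorem 2.** *Let $m(n)$ be a budget of density $\mu<1$, and let $1<c<c(\mu)$. For every large $n$, there is a symmetric game with $n$ vertices and budget $m(n)$ that the traveler wins, but in which every winning strategy needs at least $c^n$ memory states.*

*Proof.* By (4), choose $k$ with $N(k,d)>c^{k+5}$. Use $L=\lfloor n/(k+5)\rfloor$ blocks, all with $d_j=d$.

In the memory program, the saboteur chooses a pattern for each block in turn, and it is written. All branches then meet at one node $u$, where he chooses an index $j$. The traveler names a pattern, block $j$ is read, and she wins exactly if the two patterns agree. This program has size $O(L)$ and bounded multiplicity. She wins its intended game, and hence the symmetric game given by Remark 2.

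Fix a winning transducer. For each of the $N(k,d)^L$ sequences of patterns, let a faithful saboteur choose that sequence and mark exactly the cells in the sets $P_i$. The resulting observations are those produced by the honest saboteur of Proposition 5. By Propositions 2 and 4, the transducer must defeat that honest saboteur. It therefore takes no test before $u$, and it names the correct pattern for every $j$.

Suppose two sequences leave the transducer in the same state when it moves onto $[u]$. Let the saboteur choose a block in which they differ. Until she names a pattern, the traveler visits no exposed vertex, so her observations and moves coincide in the two plays. She names the same pattern in both, a contradiction. Thus there are at least $N(k,d)^L\ge c^n$ states for large $n$. ∎

Consequently, no synthesis algorithm that lists the states of its strategy can improve the base in Theorem 1.

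### B. An unconditional bound on decision time

We need an ATM that simulates a RAM with only about as many tape bits as the logarithm of its running time. The next proof adapts the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov, and Ostrovsky [8] and Heath [9]. Single-use memory and a network that routes requests as they arrive are their ideas. We give the details because the leading constant in the space bound matters here.

**Proposition 7.** *A language decided by a RAM in $O(2^{\ell^2})$ steps is accepted by an ATM with one binary work tape of $h=\ell^2+O(\log\ell)$ squares and $O(\log\ell)$ squares on its other work tapes.*

*Proof.* **Single-use memory.** We first recast the computation on input $z$ as a sequence $Y_0,\dots,Y_{T-1}$ of strings of polynomial length, where $T=2^{h-1}$. The sequence has these properties.

- $Y_0$ is computable from $z$ in polynomial time, and a fixed bit of $Y_{T-1}$ is the answer.
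- $Y_\tau$ contains $\tau$ and an address $p_\tau\in\{0,\dots,\tau\}\cup\{T+\tau\}$. These addresses are pairwise distinct.
- $Y_{\tau+1}$ is computable in polynomial time from $Y_\tau$ and $Y_{p_\tau}$, where $Y_p$ is empty for $p\ge T$.

To obtain it, represent the RAM's memory by a binary trie whose depth is the word length, with missing subtrees standing for zeros. Each $Y_\tau$ holds the input, the registers, a buffer, and at most one trie node. A pointer to that node is the index $\tau$.

A memory access reads the existing nodes of one root-to-leaf path into the buffer. It then emits an updated copy of the whole path, one node per step, from the leaf upwards. The nodes that were read no longer belong to the trie, so no index is read twice. Steps that need no read, including idle steps after halting, use address $T+\tau$. Each RAM step takes polynomially many such steps, so a suitable $h=\ell^2+O(\log\ell)$ suffices.

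**Disjoint routes.** Write addresses with $h$ bits, most significant first. For $0\le j\le h$, let $r_j(\tau)$ count the earlier addresses that share their first $j$ bits with $p_\tau$. Since addresses are distinct, $r_j(\tau)<2^{h-j}$. Let $\lambda_j(\tau)$ consist of these $j$ bits followed by $r_j(\tau)$ in $h-j$ bits. Each $\lambda_j$ is injective, $\lambda_0(\tau)=\tau$, and $\lambda_h(\tau)=p_\tau$.

For $0\le j<h$ and $0\le i\le h$, let $\lambda_{j,i}(\tau)$ consist of the first $h-i$ bits of $\lambda_j(\tau)$ and the last $i$ bits of $\lambda_{j+1}(\tau)$. Let $a_j(\tau)$ be bit $j+1$ of $p_\tau$. The *route* of $\tau$ is the sequence of *stations*

$$\bigl(j,\;i,\;a_j(\tau),\;\lambda_{j,i}(\tau)\bigr),$$

ordered lexicographically by $(j,i)$. Its strings lead from $\tau$ to $p_\tau$ and change in at most one bit at a time.

Different routes share no station. If $i\ge h-j$, this holds because $\lambda_{j,i}=\lambda_{j+1}$. Suppose that $i<h-j$ and that $\tau<\tau'$ share a station. Their addresses agree in the first $j+1$ bits, and their ranks $r_j$ agree outside the last $i$ bits. Hence

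$$0<r_{j+1}(\tau')-r_{j+1}(\tau)\le r_j(\tau')-r_j(\tau)<2^i.$$

But the shared station also makes their ranks $r_{j+1}$ congruent modulo $2^i$, a contradiction.

**Local dependencies.** A *slot* is named by a tag of $O(\log h)$ bits and a string of $h$ bits. For each $\tau<T$, we give values to the following slots.

- The *state slot* with string $\tau$ holds $Y_\tau$.
- For $j<h$, the *counter slot* $(j,\lambda_j(\tau))$ holds two numbers. They count the addresses among $p_0,\dots,p_\tau$ that start with the first $j$ bits of $p_\tau$ and continue with 0 and with 1, respectively.
- Each station of $\tau$ has a *forward slot*. At indices $(j,i)$, it holds $p_\tau,\lambda_0(\tau),\dots,\lambda_j(\tau)$, and also $\lambda_{j+1}(\tau)$ if $i\ge1$.
- Each station of $\tau$ has a *backward slot*, which holds $\lambda_0(\tau),\dots,\lambda_h(\tau),Y_{p_\tau}$.

The injectivity statements show that no slot receives two values. We encode all values with one polynomial length. State slot 0 depends only on $z$. Every other value is determined by the sources below, where "first" and "last" refer to the order of the route.

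| Slot | Main source | Second source |
|---|---|---|
| first forward slot of $\tau$ | state $\tau$ | none |
| later forward slot, at $(j,i)$ | preceding forward slot | counter $(j,\lambda_j(\tau))$, if $i=1$ |
| counter $(j,\lambda_j(\tau))$ | forward slot at $(j,0)$ | counter $(j,\lambda_j(\tau)-1)$, if $r_j(\tau)>0$ |
| last backward slot | last forward slot | state $p_\tau$, if $p_\tau<T$ |
| earlier backward slot | following backward slot | none |
| state $\tau+1<T$ | first backward slot of $\tau$ | state $\tau$ |

In the second row, $r_{j+1}(\tau)$ is the counter entry for $a_j(\tau)$ minus one.

The dependencies are acyclic: process $\tau=0,1,\dots$ in order, going out along each route and then back. Moreover, the string of a source arises from the string of its slot by flipping at most one bit or by subtracting one.

Consider the following task. Given $z$, a slot name, and the names and true values of at most two valued slots, decide whether the named slot is valued and has these sources. If so, output its value. This takes polynomial time. The tag selects a row of the table, and the main source determines the name of the second source. The sources then determine the name and value of the slot. We compare the computed names with the given ones. Fix a logspace-uniform family of polynomial-size circuits of fan-in two for this task.

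**The alternating machine.** The ATM verifies claims of the form "this slot is valued, and this bit of its value is $b$." It keeps the string of the slot on the binary tape and everything else on the other tapes. It guesses the sources, each by a tag and one of the $O(h)$ possible changes to the string. It then branches universally to verify all of the following.

1. For each source, a claim about its first bit, with the bit guessed.
2. The circuit reports success.
3. The relevant output gate has value $b$.

To verify a gate value, it guesses values of the predecessors that produce this value and continues universally with one of them. An input gate that carries a bit of $z$ or of a name is checked directly. At an input gate that carries a bit of a source's value, the machine changes the string in place and continues with the corresponding claim about that source. The stated space suffices.

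Every true claim is accepted, by induction along the dependencies. Every accepted claim is true, by induction on the height of the accepting computation tree. Indeed, item 1 shows that the guessed sources are valued. All accepted gate values are then correct for their true values, and items 2 and 3 give the claim.

The machine starts with the claim that the answer bit of state slot $T-1$ is 1. ∎

**Theorem 3.** *Let $m(n)$ be a budget of density $\mu<1$. Deciding whether the traveler wins a symmetric game with $n$ vertices and budget $m(n)$ is EXPTIME-complete. For no $\varepsilon>0$ can a deterministic RAM decide it in time $O(2^{(1-\varepsilon)n})$.*

*Proof.* We may assume $\varepsilon<1$. Take any language decided in $O(2^{\ell^2})$ RAM steps, and put the ATM of Proposition 7 in final-query form.

Pack $\kappa$ bits of its binary tape into each square, keeping the offset of the head in the finite control. Put the other tapes and the head markers on extra tracks. For large $\ell$, this gives a one-tape ATM with $L=\lceil h/\kappa\rceil$ squares and at most $C2^\kappa$ symbols, where $C$ does not depend on $\kappa$.

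By (4), we may take $\kappa=\lfloor\log_2(N(k,0)/C)\rfloor\ge k-o(k)$. Fix $k$ with $(k+5)/\kappa<1+\varepsilon$. Apply Proposition 6 with $s=0$, and then Remark 2. For all large $\ell$, this reduces the language in polynomial time to symmetric games with budget $m(n)$ and

$$n=(k+5)L\le(1+\varepsilon)\ell^2.$$

An algorithm with time $O(2^{(1-\varepsilon)n})$ would therefore decide the language in time $O(2^{(1-\varepsilon^2)\ell^2})$. For the language of Proposition 1, this is impossible.

Every language in EXPTIME reduces by padding to a language decided in $O(2^{\ell^2})$ steps, which proves hardness. Membership follows from Theorem 1. ∎

**Corollary 1.** *For every budget of density 0, and in particular for $m=1$, the infimum of the numbers $c$ for which sabotage games can be decided in deterministic time $O(c^n)$ is exactly 2. The same holds for symmetric games.*

### C. A conditional bound for linear budgets

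Dead cells cannot be rewritten, so they do not enlarge the work tape in Theorem 3. They can, however, store quantified variables.

**Theorem 4.** *Let $m(n)$ be a budget of density $0<\mu<1$. Suppose that symmetric games with this budget can be decided in time $O(c^n)$ for some $1<c<c(\mu)$. Then there is a $\delta>0$ such that, for every polynomial-time predicate $\Phi$, sentences*

$$Q_1y_1\cdots Q_sy_s:\ \Phi(z,y_1\cdots y_s),\qquad |z|\le s^{5/4},$$

*over Boolean variables can be evaluated in time $O(2^{(1-\delta)s})$.*

*Proof.* By (4), choose $k$ and $\delta>0$ such that $g=\lfloor\log_2N(k,d)\rfloor$ satisfies $(k+5)\log_2c\le(1-2\delta)g$. These choices do not depend on $\Phi$.

The predicate has an ATM with final queries and a binary work tape of $O(\log s)$ squares. Proposition 6 gives a program with $L=s/g+O(\log s)$ blocks and size $O(L^{5/4})$. Remark 2 turns it into a symmetric game with $n=(k+5)L$ vertices and budget $m(n)$. The assumed algorithm decides this game in time $2^{(1-2\delta)s}s^{O(1)}$. ∎

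**Remark 3.** The Exponential Time Hypothesis has been reported false [20], and we do not assume it. The conclusion of Theorem 4 would give, for example, an $O(2^{(1-\delta)s})$-time satisfiability algorithm for arbitrary circuits with $s$ inputs and $s^{6/5}$ binary gates. We know of no such algorithm. Theorems 1–3 do not depend on this question.

## VI. Related work

The closest work is [1], from which we take the model, the sets of discovered and suspect vertices, and the use of suspects as a machine tape. Brihaye et al. [11] prove EXPTIME-completeness for quantitative sabotage games, in which a visible budget can be redistributed. Recent papers study temporal and epistemic logics for sabotage games [12] and a Maker–Breaker variant [13]. We know of no earlier hardness result for the symmetric case of the model in [1], and of no earlier matching exponential bounds for that model.

Knowledge constructions and EXPTIME-hardness for games of imperfect information go back to Reif [14]; see also [15]. Those results concern explicitly listed states, whereas a sabotage game describes its hidden states by sets of vertices.

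Goldstein and Reingold [16] and Kinnersley [17] prove EXPTIME-hardness for pursuit on undirected graphs. Enforcing moves by threats of escape and capture is standard in that literature, and our gates and shadows follow this practice. The hardness there comes from an unbounded number of pursuers. Our games have one saboteur, and one hidden mark is enough.

Adachi, Iwata, and Kasai [18] and Berkholz [19] derive unconditional lower bounds for pebble games from size-efficient reductions and the time hierarchy theorem. Theorem 3 follows this plan. Folding, dense patterns, and the cyclic-circuit method of [8], [9] keep the loss in the exponent arbitrarily small.

## VII. Conclusion

Giving both players the same bidirectional links does not remove the exponential cost of hidden sabotage. For sublinear budgets, the optimal base for deterministic decision time is 2. For every budget density $\mu<1$, the optimal base for strategy memory is $c(\mu)$. For linear budgets we have not proved an unconditional decision bound above base 2, and Theorem 4 gives only conditional evidence for $c(\mu)$. Our graphs also have unbounded degree. The growth rates for bounded-degree networks and for Büchi objectives are not settled here.
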